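# Anonymizing Unstructured Data Online: A Constant Competitive Ratio with Few Rewrites

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to keep a set-valued dataset $k$-anonymous while records are inserted and deleted. The cost of a release is the number of items added to or removed from the records. We give a randomized polynomial-time algorithm whose release is $k$-anonymous after every update. On any update sequence fixed in advance, its expected cost is always within a constant factor of the optimum for the current dataset.

In expectation, and amortized over the sequence, the algorithm rewrites a polylogarithmic number of records per insertion and $k$ times that number per deletion. The logarithms are in the number of updates and the maximum record size. We show that $\Omega(k)$ rewrites per deletion are necessary. The algorithm works in every metric space, with the aspect ratio in place of the record size.

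## 1 Introduction

A search engine or a retailer holds a set of items for each individual, such as the keywords searched for or the products bought. A few of these items can be enough to identify their owner. Motwani and Nabar [1] proposed to protect such data by adding and deleting as few items as possible, until every published set is shared by at least $k$ records. They obtained a constant-factor approximation through lower-bounded facility location.

Their algorithm needs the whole dataset in advance, but query logs keep growing. They ended by asking how to anonymize a dataset as new records arrive. We address that question here.

An online algorithm must sometimes revise what it has stored. A set that occurs $k-1$ times forces some distortion, and one more occurrence can make all of that distortion unnecessary. We therefore count *rewrites*, that is, changes to the published version of an existing record.

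Rerunning an offline algorithm after each update may rewrite every record. If there are only insertions and records have at most $s$ items, one can do better by recomputing only when this halves the cost. An insertion adds $O(s)$ to the cost, and a recomputation rewrites at most three records per unit of cost saved. This gives $O(s)$ rewrites per insertion. We reduce the dependence on $s$ to a polylogarithm, and we also allow deletions. Our contributions are as follows.

- We formulate online $k$-anonymization with rewrites in Section 3.
- In Section 4 we give a randomized algorithm that never violates $k$-anonymity. On any sequence fixed in advance, its expected cost after each update is $O(1)$ times the optimum. Over $T$ updates, of which $I$ are insertions and $J$ are deletions, it makes $O((I+kJ)\log^{18}(2Ts))$ rewrites in expectation.
- In Section 5 we show that every algorithm with a finite competitive ratio can be forced to make $k-1$ rewrites per deletion.

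The main difficulty is that groups need $k$ members and not merely close to $k$. Nearly full groups are easy to maintain. Filling their last places is a dynamic matching problem, in which one record can start a long chain of reassignments. It may also be necessary to break up a group so that its members can complete others, and this costs $\Omega(k)$ rewrites.

We play these two difficulties against each other. Where many empty places interact, breaking up a nearby group is cheap compared with the optimum. The remaining regions contain only about $k$ empty places each. Such a region can be solved again whenever a new group forms in it, because that group's records pay for the rewrites.

The guarantee concerns each release separately. We make no claim about an attacker who compares releases (see Section 6).

## 2 Related Work

The offline problem reduces to lower-bounded facility location, which was introduced with bicriteria guarantees in [2, 3]. Svitkina [4] gave the first true constant factor, and Ahmadian and Swamy [5] obtained 82.6. Both begin with nearly full groups and treat a closed group as a supply of records. We follow that outline. From [5] we also take the idea of first treating this supply as unlimited and then closing further groups where it is overloaded.

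The closest dynamic work is that of Epasto, Mahdian, Mirrokni and Zhong [6]. They maintain clusters of size at least $k$ with approximately optimal *maximum* radius, in metrics of bounded doubling dimension. For the sum of distances, which is our objective, they give a static parallel algorithm whose ratio is linear in $k$.

Clustering with few changes has been studied extensively without lower bounds [7, 8, 9], and under differential privacy [10]. In those problems a point can always go to its nearest center, so no matching problem arises. For online matching in general metrics, Gupta, Krishnaswamy and Sandeep [11] obtain a logarithmic ratio with logarithmic recourse. Stream anonymizers such as [12, 13] delay or suppress data and give no competitive guarantee. We know of no earlier constant-competitive algorithm for our problem with polylogarithmically many rewrites per insertion.

We borrow three further ideas. Choosing facilities by growing balls is due to Mettu and Plaxton [14], and a dynamic version for doubling metrics appears in [15]. Our random partition is Bartal's [16], used online as in [17]. Its role resembles that of the hashing step in the experiments of [1]. Splitting a dynamic matching problem into well-separated weight classes, each rebuilt lazily, is due to Gupta and Peng [18]. We prove the versions of these tools that we need.

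## 3 Definitions

Records are points of a metric space with distance $d$, and several records may occupy the same point. The distance between any two records of the input is either $0$ or lies in $[1,\Delta]$, where $\Delta$ is known. For set-valued data, the points are the subsets of the universe of items and $d$ is the size of the symmetric difference. If records have at most $s$ items, we can take $\Delta=2s$.

**Definition 1 (Release).** A release assigns to each record $x$ a published point $\hat x$. It is *$k$-anonymous* if every published point is used by at least $k$ records. Its cost is $\sum_x d(x,\hat x)$. We write $\mathrm{OPT}$ for the least cost of a $k$-anonymous release of the current dataset, where any point of the space may be published.

**Definition 2 (Online $k$-Anonymization).** The input is a sequence of insertions and deletions of records. It starts with $k$ insertions, and the dataset never afterwards has fewer than $k$ records. From then on, the algorithm must output a $k$-anonymous release after each update. A *rewrite* occurs when a record has different published points in two consecutive releases.

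**Example 1.** Let $k=3$, and let the dataset contain three copies of $\{e_1\}$ and two copies of $\{e_2\}$. All five records must be published as one set, and the optimal cost is $4$. Once a third copy of $\{e_2\}$ arrives, the optimal cost is $0$. Any algorithm with a finite competitive ratio must then rewrite at least two records.

## 4 An Online Approximation Algorithm

We assume for now that an upper bound $N$ on the number of updates is known, and we process the first $k$ insertions together. Let $I$ and $J$ be the numbers of insertions and deletions so far. Put
$$\Lambda=\lceil\log_2(4N\Delta)\rceil,\qquad \theta=\Lambda^{-2},\qquad W=I+kJ,\qquad h=\lfloor k/30\rfloor,\qquad b=2h.$$
Then $\theta\le 1/4$ and $15b\le k$. If $b>0$, then also $k\le 30b$. We write $B(x,r)$ for the closed ball and $(t)_+$ for $\max(t,0)$.

The algorithm has several stages, described in Sections 4.2–4.7. They run in this order after every update, and no stage depends on a later one.

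### 4.1 Thinning a Family of Balls

The following routine is used twice.

**Lemma 1.** *Let a family of balls change over time. Suppose that each radius is $0$ or lies in one of $O(\Lambda)$ intervals $(2^{j-1},2^j]$. We can maintain a subfamily of selected balls with these properties.*

*(a) Two selected balls of radii $r,r'$ have centers more than $300\max(r,r')$ apart.*

*(b) For every ball $B(x,r)$ of the family, some selected ball of radius at most $2r$ has its center within $2400r$ of $x$.*

*(c) If $m$ balls are ever added, the subfamily changes $O(\Lambda m)$ times.*

*Proof.* The *class* of a ball is its radius rounded up to a power of two, or $0$ if the radius is $0$. In each class $R$, keep a maximal set of *leaders* whose centers are more than $600R$ apart. A leader keeps this status until it leaves the family. Select a leader of class $R$ if no leader of a smaller class has its center within $300R$.

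Part (a) is immediate. For (b), move from the ball to a nearby leader of its class, and then through leaders of decreasing class until a selected one is reached. The distance travelled is at most $600R+300(R+R/2+\cdots)=1200R$.

For (c), each ball gains and loses leadership at most once. Such a change affects its own selection and that of at most one leader in each larger class. ∎

### 4.2 Forming Nearly Full Groups

For each $r\in\{0,1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}\}$ we keep a set of points called *$r$-seeds*. After an update, we first discard every $r$-seed $x$ for which $B(x,3r)$ contains fewer than $k-b$ records. Then, as long as some record $x$ has at least $k-h$ records in $B(x,r)$ and no $r$-seed within distance $2r$, we make its point an $r$-seed.

Apply Lemma 1 to the balls $B(x,3r)$ of all seeds. The centers of the selected balls are the *sites*, and $L$ is the set of sites. A site is *born* when its ball is selected and *dies* when the ball stops being selected.

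Let $\ell_i$ be the distance from site $i$ to the nearest other site, or $32\Delta$ if there is none. At birth, site $i$ sets $\tau_i$ to the power of two with $16\tau_i\le\ell_i<32\tau_i$. It *resets* $\tau_i$ by the same rule whenever the following invariant fails:
$$4\tau_i\le \ell_i\le128\tau_i .$$
Thus $1/16\le\tau_i\le 2\Delta$. The ball $B(i,\tau_i)$ is the *territory* of $i$. Territories are disjoint, and a point of this territory is at distance at least $3\tau_i$ from every other site.

Each territory contains at least $k-b$ records. Indeed, if $\tau_i$ was set while another site existed, then the territory contains the seed's ball by Lemma 1(a). Otherwise $\tau_i>\Delta$, and the territory contains every record.

Each site *holds* as many records of its territory as it can, up to $k$, and changes this set only when necessary. Records that are not held are *free*. A site holding $k-t$ records has $t\le b$ *vacancies*, which we regard as objects located at the site. By the invariant, a lone site has $\tau_i>\Delta$, so it has no vacancies.

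Births, deaths and resets are *events* at the site concerned. A deletion is an event at the point of the deleted record, and also at the site that held it, if any. At an event at a site, we discard its vacancies and create them anew. Let $E$ be the number of events so far. The construction has the following property.

> **(P)** During an update, vacancies are created only at sites that have an event. A free record stops being free only if it is deleted or lies in the territory of a site that has an event.

In particular, an insertion that causes no event only adds a free record or removes a vacancy.

**Lemma 2.** *We have $\sum_x d(x,L)=O(\mathrm{OPT})$ after every update, and $kE=O(\Lambda^3W)$.*

*Proof.* Let $\delta(x)$ be the least radius of a ball around $x$ that contains $k-h$ records. For some $r\le2\delta(x)$ there is an $r$-seed within $2r$ of $x$. Hence $d(x,L)=O(\delta(x))$ by Lemma 1(b).

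Let $G$ be a group of an optimal release, with cost $\gamma$. At least $k-h$ of its records lie within $\gamma/(|G|-k+h+1)$ of its published point. Therefore
$$\sum_{x\in G}\delta(x)\le\gamma+\frac{\gamma|G|}{|G|-k+h+1}\le\gamma+\frac{\gamma k}{h+1}\le31\gamma .$$
This proves the first claim.

To count seeds, charge a new $r$-seed $x$ to the $h+1$ newest records in $B(x,r)$. Suppose a record $y$ is charged by $x$ and later by an $r$-seed $x'$. Then $d(x,x')\le2r$, so $x$ was discarded in between. When $x'$ is created, $B(x',r)$ contains at least $k-2h$ records that are no newer than $y$. All of them were present in $B(x,3r)$ when $x$ was discarded, which is a contradiction. So there are at most $I/(h+1)$ seeds for each $r$. By Lemma 1(c), there are $O(\Lambda^2I/k)$ births and deaths.

Next consider resets from a fixed value $\tau$.

- If $\ell_i<4\tau$, charge the reset to the birth of a site within $4\tau$ of $i$. Two sites charged to one birth would be less than $8\tau$ apart. But the one that set its value later had no other site closer than $16\tau$ at that time.
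- If $\ell_i>128\tau$, charge the reset to the death of the site that was nearest to $i$ when $\tau$ was set. Two sites charged to one death would be less than $64\tau$ apart. Both would be alive at the earlier of their two resets, which is impossible.

So each birth or death is charged $O(\Lambda)$ times. Deletions add at most $2J$ events. ∎

The next lemma describes an optimal release in terms of vacancies. It is used only in the analysis.

**Lemma 3.** *There are a set $Z\subseteq L$ and a map $f$ that sends each vacancy to a free record or to a site of $Z$, using each free record at most once, such that*
$$\sum_u d(u,f(u))+k\sum_{z\in Z}\tau_z=O(\mathrm{OPT}).$$

*Proof.* Move each optimal group to the site nearest to its published point. Let $\sigma(x)$ be the site that receives $x$. Then $d(x,\sigma(x))\le2d(x,\hat x)+d(x,L)$, and these distances sum to $O(\mathrm{OPT})$.

Let $Z$ consist of the sites that receive no group. A site $z\in Z$ holds at least $k/2$ records, each with $d(x,\sigma(x))\ge3\tau_z$. This bounds the second sum. Map the vacancies of $z$ to $z$.

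For each site $i\notin Z$, choose $k$ records $x$ with $\sigma(x)=i$. For each of them, draw an arc from $i$ to the site holding $x$, or to $x$ itself if it is free. This arc has length at most $2d(x,\sigma(x))$.

The out-degree of $i$ exceeds its in-degree by at least its number of vacancies. So there are arc-disjoint trails, one from each of these vacancies, ending at free records or in $Z$. Let $f$ send each vacancy to the end of its trail. A free record has in-degree at most one, and the triangle inequality bounds the first sum. ∎

For a function $\psi$ on the metric space, define
$$\operatorname{val}(\psi)=\sum_{\text{vacancies }u}\psi(u)-\sum_{\text{free records }x}\psi(x).$$
If $\psi\ge0$ is $c$-Lipschitz and vanishes on $Z$, then
$$\operatorname{val}(\psi)\le\sum_u\bigl(\psi(u)-\psi(f(u))\bigr)\le c\cdot O(\mathrm{OPT}).\tag{1}$$

### 4.3 Detecting Local Shortages

We now mark places where a group may be broken up. A *request* $(x,r,o)$ consists of a ball $B(x,r)$ and a site $o$ in it with $\tau_o\le r$. Its *weight* is $k\tau_o$. A point $u$ can *use* the request at price $\max(d(u,x),r)$. Every request will be withdrawn no later than the next event at $o$. For now any number of vacancies may use one request. Section 4.6 supplies the actual records.

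Let $r_{\max}$ be the least power of two with $\theta r_{\max}\ge4k\Delta$. The *scales* are the $O(\Lambda)$ powers of two from $1/32$ to $r_{\max}$. The *shortage* around a site $o$ is
$$g(o,r)=\max\bigl\{\operatorname{val}(\psi):\ \psi\text{ is 1-Lipschitz and }0\le\psi\le(r-d(o,\cdot))_+\bigr\}.$$
This is a linear program in the values of $\psi$ at sites and records. A solution extends to the whole space by $y\mapsto\max_x(\psi(x)-d(x,y))_+$.

We maintain a set of *alarms* $(o,r)$, where $o$ is a site and $r$ is a scale. After each update we apply two rules.

1. Cancel the alarm $(o,r)$ if an event has just occurred within $5r$ of $o$, or if $g(o,5r)<k\tau_o$.
2. As long as some $(o,r)$ has $g(o,r)\ge k\tau_o$ and there is no alarm of scale $r$ within $10r$ of $o$, raise the alarm $(o,r)$.

Note that $g(o,r)\ge k\tau_o$ implies $r>\tau_o$, since otherwise $g(o,r)\le br<k\tau_o$. While it lasts, the alarm $(o,r)$ issues the request $(o,5r,o^\circ)$, where $o^\circ$ has the least $\tau$ among the sites in $B(o,5r)$.

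Let $\rho(y)$ be the least price at which $y$ can use an alarm request, capped at $r_{\max}$. The function $\rho$ is 1-Lipschitz.

**Lemma 4.**

*(a) The number of alarms ever raised is $O(\Lambda^2E)$.*

*(b) Every 1-Lipschitz $\varphi$ with $0\le\varphi\le\rho$ has $\operatorname{val}(\varphi)\le O(\mathrm{OPT})$.*

*(c) Any set of current alarm requests with disjoint balls has total weight $O(\mathrm{OPT})$.*

*Proof.* (a) An event cancels at most one alarm per scale, so $O(\Lambda E)$ alarms end through events.

To count the others, we first observe that $g(o,r)$ can increase only in an update with an event within $2r$ of $o$. This follows from (P). If the territory of a site $v\ne o$ meets $B(o,r)$, then $4\tau_v\le d(o,v)\le r+\tau_v$, so $d(o,v)\le4r/3$.

Charge each remaining alarm $(o,r)$, when it is raised, to a most recent event within $2r$ of $o$. The birth of $o$ ensures that there is one. Suppose that $(o,r)$ and a later alarm $(o',r)$ are charged to the same event, and that $\tau_o=\tau_{o'}=\tau$.

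Then $d(o,o')\le4r$, so the first alarm was cancelled before the second was raised. At that moment $g(o',r)\le g(o,5r)<k\tau$. No later update up to the raising of the second alarm has an event within $2r$ of $o'$. Hence $g(o',r)$ is still below $k\tau$ then, which is a contradiction. So each event is charged at most once for each pair $(r,\tau)$.

(b) Write $Z=\{z_1,\dots,z_m\}$, and define
$$\varphi_0=\varphi,\qquad \varphi_t=\min\bigl(\varphi_{t-1},\,21\,d(\cdot,z_t)\bigr),\qquad \chi_t=\varphi_{t-1}-\varphi_t .$$
Each $\varphi_t$ is 21-Lipschitz, and $\varphi_m$ vanishes on $Z$. By (1), $\operatorname{val}(\varphi_m)\le O(\mathrm{OPT})$.

Fix $z=z_t$. Let $r$ be the least scale with $g(z,r)\ge k\tau_z$, or $2r_{\max}$ if there is none. Then $g(z,r/2)<k\tau_z$, and $\rho(z)\le10r$ by rule 2 or by the cap. So $\varphi_{t-1}(y)\le10r+d(y,z)$ for all $y$, which gives
$$0\le\chi_t\le20\,(r/2-d(z,\cdot))_+ .$$
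Since $\chi_t$ is 42-Lipschitz, the function $\chi_t/42$ is feasible for $g(z,r/2)$. Thus $\operatorname{val}(\chi_t)\le42k\tau_z$. Now sum over $t$, and use Lemma 3 and the linearity of $\operatorname{val}$.

(c) A request whose ball contains some $z\in Z$ has weight at most $k\tau_z$. Lemma 3 bounds the total weight of these requests.

For each other request, take a maximizer of $g(o,5r)$. By rule 1, its value is at least the weight of the request. These nonnegative functions have disjoint supports, so their sum equals their maximum and is 1-Lipschitz. The sum vanishes on $Z$, and (1) applies. ∎

### 4.4 Pre-clustering the Vacancies

We next fill most vacancies inside clusters of a random hierarchy.

For each scale $r<\Delta$, every inserted record draws an independent exponential radius of rate $4\Lambda/r$, conditioned to be at most $r/2$. Each record is assigned to the earliest inserted record whose ball of that radius contains it. Deleted records still count for this purpose, so an assignment never changes. For scales $r\ge\Delta$, all records are assigned together.

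A *cluster of scale $r$* is a maximal set of record points that are assigned together at every scale $r'\ge r$. It has diameter at most $r$. The clusters form a tree whose root has scale $r_{\max}$.

**Lemma 5.** *A fixed set of records of diameter $\delta\le r/\Lambda$ meets at most $1+O(\Lambda\delta/r)$ clusters of scale $r$ in expectation. Consequently, two records at any distance $\delta$ are separated at scale $r$ with probability $O(\Lambda\delta/r)$.*

*Proof.* First ignore the conditioning, and consider the balls of one scale $r'$ in order. Whenever a ball captures a remaining point of the set, it captures all remaining points with probability at least $\exp(-4\Lambda\delta/r')$, by memorylessness. So the set is split into at most $\exp(4\Lambda\delta/r')$ parts in expectation.

The scales are independent. Multiplying over $r'\ge r$, the expected number of clusters met is at most $\exp(8\Lambda\delta/r)$.

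There are at most $6N\Delta$ radii, and each exceeds its bound with probability $\exp(-2\Lambda)\le(4N\Delta)^{-2}$. The conditioning event therefore has probability at least $1/2$. Conditioning at most doubles the expected number of clusters beyond the first. ∎

For a cluster $K$ of scale $r$, consider the following local problem. Each vacancy in $K$ is either matched to a distinct free record in $K$, at the cost of their distance, or left over, at cost $\theta r$. Let $c(K)$ be the optimal cost. Let
$$w(K)=k\min\{\tau_i:\ i\in L\cap K,\ \tau_i\le r\},$$
with $w(K)=\infty$ if there is no such site. Call $K$ *hot* if $c(K)\ge w(K)$, and *cold* otherwise. Clusters of the smallest scale are cold.

*A cold cluster has at most $k/\theta$ vacancies.* If it contains a site with $\tau_i>r$, that is its only site. Otherwise each vacancy at a site $i$ costs at least $\min(\tau_i,\theta r)\ge\theta w(K)/k$, because a site with a vacancy has no free record in its territory.

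An event *disturbs* $K$ in two cases: when it occurs in $K$, and when it occurs at a living site $v$ with $\tau_v\le\theta r$ whose territory contains a record of $K$.

For every cluster we maintain a solution $M_K$ of its local problem. We replace $M_K$ by an optimal solution when $K$ is disturbed, and also whenever its cost exceeds $2c(K)$.

Between disturbances, $w(K)$ is constant, $M_K$ remains feasible, and neither $c(K)$ nor the cost of $M_K$ increases. To see this, use (P). No vacancy is created in $K$. Any free record that $K$ loses lies in the territory of a site $v\notin K$ with $\tau_v>\theta r$. Such a record is farther than $\theta r$ from every site of $K$, so no optimal solution uses it.

A hot cluster of scale $r$ issues the request $(o,r,o)$, where $o$ attains $w(K)$. The request is withdrawn when the cluster is disturbed or turns cold, and is issued anew if the cluster is still hot.

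The *working clusters* are the cold clusters all of whose proper ancestors are hot. They partition the points. We adopt their solutions $M_K$, and call the resulting matching $M_1$.

A vacancy $u$ left over in a working cluster of scale $r$ gets the *default price* $\pi(u)=2r$. It can use the request of the parent cluster at that price. The parent exists: if the root is cold, its solution costs less than $2w(K)\le4k\Delta\le\theta r_{\max}$, so it leaves nothing over.

**Lemma 6.** *After each update there is a random variable $\Gamma$ with $\mathbb E\,\Gamma=O(\mathrm{OPT})$ such that:*

*(a) the length of $M_1$ and the sum $\theta\sum_u\pi(u)$ over leftover vacancies are both $O(\Gamma)$;*

*(b) any set of current cluster requests with disjoint balls has total weight at most $\Gamma$.*

*Moreover, in expectation, $O(\Lambda E)$ cluster requests are ever issued, and there are $O(\Lambda^7W)$ changes to the vacancies, their partners in $M_1$ and their default prices.*

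*Proof.* With $Z$ and $f$ from Lemma 3, let
$$\Gamma=k\sum_{z\in Z}\tau_z+\sum_u d(u,f(u))+\sum_u\sum_r\theta r\,\mathbf 1[u\text{ and }f(u)\text{ are separated at scale }r].$$
The sites and vacancies do not depend on the random radii. By Lemma 5, the last term has expectation $O(\theta\Lambda^2)\sum_ud(u,f(u))$. Hence $\mathbb E\,\Gamma=O(\mathrm{OPT})$.

Every family of disjoint clusters satisfies
$$\sum_K\min(c(K),w(K))\le\Gamma.\tag{2}$$
Indeed, suppose $K$ has scale $r$ and contains some $z\in Z$. If $\tau_z\le r$, then $w(K)\le k\tau_z$. If $\tau_z>r$, then $z$ is the only site of $K$ and $c(K)\le b\theta r\le k\tau_z$. If instead $K$ avoids $Z$, match each vacancy $u$ to $f(u)$ when $f(u)\in K$, and leave it over otherwise. This proves (2).

Applying (2) to the working clusters gives (a). Applying it to the hot clusters of the given requests gives (b).

By Lemma 5, an event disturbs $O(1)$ clusters per scale in expectation. So there are $O(\Lambda E)$ disturbances in expectation. Between two disturbances, a cluster changes between hot and cold at most once. This bounds the number of requests. In the same period $M_K$ is replaced $O(\Lambda)$ times, since each replacement halves its cost and positive costs lie in $[\theta/32,\,N\theta r_{\max}]$.

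At most $kE$ vacancies are ever created. A surviving vacancy is affected only in two cases. Either the solution of its working cluster is replaced, or its working cluster changes. In the second case, the higher of the two clusters changed between hot and cold. In both cases the responsible cluster is cold just before or just after the update, so it accounts for at most $k/\theta$ vacancies. The expected total is $O(\Lambda^2E\cdot k/\theta)=O(\Lambda^7W)$. ∎

### 4.5 Matching across Clusters

Paying the default prices would lose a factor of $1/\theta$. However, Lemma 6(a) lets us afford an additive error of $\theta\pi(u)$ for each leftover vacancy. This slack allows us to match them lazily.

*Tier $j$* consists of the leftover vacancies with $\theta^{-j}\le\pi(u)<\theta^{-j-1}$. There are $O(\Lambda)$ tiers. A vacancy whose default price changes is treated as a new one. We describe the odd tiers first. Their *available* records are the free records not used by $M_1$.

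Each tier works independently of the others. It treats each of its vacancies in one of three ways:

- it matches the vacancy to a distinct available record;
- it attaches the vacancy to an alarm request, or to a request issued by the tier itself;
- it *parks* the vacancy at its default price.

The cost of the tier is the sum of these distances and prices, plus the weights of its own requests. Let $\mathrm{opt}_j$ be the least possible cost without requests of its own. This is a minimum-cost matching problem.

After an update, tier $j$ takes three steps.

1. It drops the vacancies that are gone. It parks new vacancies and those whose record is no longer available.
2. It handles each withdrawn request $(x,r,o)$ to which some of its vacancies are attached. Its own requests are withdrawn at an event at their site.
   - If at most $b$ vacancies are attached, it parks them.
   - Otherwise, let $p\ge r$ be the $(b+1)$-st smallest of their prices. The $b+1$ cheapest lie at two or more sites of $B(x,p)$, so any one of these sites, say $o'$, has $\tau_{o'}\le p/2$. The tier issues the request $(x,p,o')$ and moves the attached vacancies to it. It then parks all its vacancies located at $o'$.
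3. If its cost exceeds $\mathrm{opt}_j+\theta\sum_{u\in\text{tier }j}\pi(u)$, it *rebuilds*: it withdraws its own requests and adopts an optimal solution.

In step 2, only the $b$ cheapest vacancies and those at $o'$ change their price. The vacancies at $o'$ stay parked until the next rebuild. Hence a site belongs to at most one current request of each tier.

Several odd tiers may choose the same record. The highest of them gets it, and the other vacancies are given their default prices. This does not alter the internal state of any tier.

The even tiers are then treated in the same way. Their available records are those used neither by $M_1$ nor by the odd tiers.

Every vacancy is now either *matched* to a distinct free record, or *priced*. A priced vacancy $u$ has a price $p_u$ at which it can use a current request.

**Lemma 7.** *The total length of the matching, the sum of the prices and the total weight of the tiers' requests are all $O(\mathrm{OPT}+\Gamma)$. The tiers issue $O(\Lambda^3E)$ requests. In expectation, there are $O(\Lambda^{17}W)$ changes to the matching and the prices.*

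*Proof.* Let $U$ be a set of vacancies and $R$ a set of records. Consider the problem of giving each $u\in U$ a distinct record of $R$ or paying $\rho(u)$. By linear programming duality, its optimum equals $\sum_U\alpha_u-\sum_R\beta_x$ for some $\beta\ge0$ with $\alpha_u\le\rho(u)$ and $\alpha_u\le\beta_x+d(u,x)$. Put
$$\varphi(y)=\min\Bigl(\rho(y),\ \min_{x\in R}\bigl(\beta_x+d(y,x)\bigr)\Bigr).$$
This function is 1-Lipschitz and satisfies $0\le\varphi\le\rho$. The optimum is at most $\sum_U\varphi-\sum_R\varphi$.

Now suppose that $R$ consists of the free records unused by a matching of length $m$, and that this matching avoids $U$. Then the last expression is at most $\operatorname{val}(\varphi)+m$, which is at most $O(\mathrm{OPT})+m$ by Lemma 4(b).

Since $\pi(u)\le r_{\max}$, a tier can always attach or park $u$ for at most $\rho(u)$. Taking $U$ to be the union of the odd tiers gives $\sum_{j\text{ odd}}\mathrm{opt}_j=O(\mathrm{OPT}+\Gamma)$. The slack in step 3 adds $O(\Gamma)$.

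If $u$ wins a contested record, the losers come from distinct tiers at least two below that of $u$. Their default prices sum to $O(\theta\pi(u))$. So conflicts also add $O(\Gamma)$. Repeating the argument for the even tiers proves the first claim.

In one tier, step 2 is performed at most once per alarm and once per event. That is $O(\Lambda^2E)$ times, which bounds the number of requests.

Let $X$ be the number of changes to the leftover vacancies and available records, plus $k\Lambda^2E$. All prices in tier $j$ stay below $\theta^{-j-1}$. So steps 1 and 2 change $O(X)$ matches or prices, and raise the tier's cost by $O(X\theta^{-j-1})$ in total.

A rebuild with $n_j$ vacancies lowers the cost by at least $\theta\cdot\theta^{-j}n_j$. Rebuilds therefore cause $O(X/\theta^2)$ changes in this tier. Each change affects $O(1)$ conflicts. Summing over the tiers of one parity gives $O(\Lambda^5X)$ changes.

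For the odd tiers, $\mathbb E X=O(\Lambda^7W)$ by Lemma 6 and because the set of free records undergoes $O(I+kE)$ changes. For the even tiers it follows that $\mathbb EX=O(\Lambda^{12}W)$. ∎

### 4.6 Breaking Up Groups

It remains to find records for the priced vacancies. We maintain disjoint *pairs* of sites. In each pair, one site is *closed* and lends out the records that it holds. The other is its *partner*. Every site that is not closed is *open*.

When there are no vacancies there are no requests, and we keep no pairs. So we may assume that $b>0$ and that there are at least two sites.

Apply Lemma 1 to the balls of all requests. For each selected request $(x,r,o)$, close $o$ and pair it with its nearest site. We call $o$ a *hub*. Both sites lie within $129r$ of $x$, so these pairs are disjoint by Lemma 1(a). By Lemma 1(b), every priced vacancy $u$ is within $O(p_u)$ of a hub.

A hub may be asked for more records than it holds, so we also form *relief pairs*. Each priced vacancy is in one of three states:

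- if its site is in a pair, it is *internal* and is served by that pair;
- otherwise it may be *waiting* at a hub, which serves it;
- otherwise it is *assigned* to a relief pair, which serves it.

After an update, we treat a vacancy whose price has changed as a new one. We dissolve every pair with an event at one of its sites, and every hub pair whose request is no longer selected. We form the missing hub pairs, and dissolve any relief pair that shares a site with them. Vacancies at paired sites become internal, and all other unserved priced vacancies wait at their nearest hub. We then apply two rules until neither applies.

**Split.** If at least $12b$ vacancies wait at a hub, take $12b$ of them. The $2b$ cheapest lie at two or more sites, all unpaired. Make two of these sites a relief pair, so that their priced vacancies become internal. At least $8b$ of the other $10b$ vacancies are still waiting. Assign $8b$ of them to the new pair.

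**Dissolve.** If fewer than $4b$ vacancies are assigned to a relief pair, dissolve it. Its assigned and internal vacancies go to wait at their nearest hubs.

When the rules stop, each pair serves at most $14b\le k-b$ vacancies. Its closed site can therefore lend a distinct record to each of them.

**Lemma 8.** *The rules terminate. The total distance from priced vacancies to the closed sites that serve them is $O(\mathrm{OPT}+\Gamma)$, and so is $k\sum d(i,i')$, summed over all pairs $\{i,i'\}$. Counting $k$ for each pair formed or dissolved, this stage makes $O(\Lambda^{17}W)$ changes in expectation.*

*Proof.* A hub pair has $k\,d(o,o')\le128k\tau_o$. The selected balls are disjoint, so Lemmas 4(c), 6(b) and 7 bound the sum over hub pairs.

A waiting vacancy $u$ is within $O(p_u)$ of its hub. When a relief pair is formed, both its sites are within $O(p)$ of the hub, where $p$ is at most the price of any vacancy assigned to the pair. So each assigned vacancy $u$ is within $O(p_u)$ of both sites. At least $4b=\Omega(k)$ vacancies stay assigned, and their prices pay for $k\,d(i,i')$. Internal vacancies contribute at most $b\,d(i,i')$ per pair. Lemma 7 now gives the cost bounds.

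To count changes, use the potential
$$\Phi=\#\{\text{waiting vacancies}\}+2\sum_{\text{relief pairs}}\bigl(8b-\#\{\text{vacancies assigned to the pair}\}\bigr)\ \ge 0 .$$
A Split removes at least $8b$ waiting vacancies and takes at most $2b$ from other relief pairs. It lowers $\Phi$ by at least $4b$. A Dissolve adds fewer than $6b$ waiting vacancies and removes more than $8b$ from the second term. It lowers $\Phi$ by at least $2b$. Each rule makes $O(k)=O(b)$ changes.

Outside these rules, a change to a priced vacancy raises $\Phi$ by $O(1)$. An event, or a change to the selected requests, makes $O(k)$ changes and raises $\Phi$ by $O(k)$. In expectation $O(\Lambda^3E)$ requests are issued, so the selection changes $O(\Lambda^4E)$ times. Lemmas 2 and 7 complete the count. ∎

### 4.7 Producing the Release

Credit each site with the records that it holds and does not lend, and with the records that fill its vacancies. An open site is credited with exactly $k$ records, and we publish them at that site. A closed site is credited with at most $k$ records, and we publish them at its partner.

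The remaining records are free and unmatched. We call them *spare*, and give each a *home*.

- When a record becomes spare, its home is the nearest site.
- It changes its home to a site whenever this more than halves its distance.
- A dead site remains a home as long as it has at least $k$ spare records. Once it has fewer, they move to their nearest sites.

Each living site also has a flag, initially lowered. The flag is raised when the site is home to at least $2k$ spare records, and lowered when it is home to fewer than $k$. A spare record is published at its home, unless that home is a closed site with a lowered flag. In that case it is published at the partner.

**Theorem 1.** *There is a randomized algorithm for online $k$-anonymization, with polynomial time per update, that has the following guarantees. They hold for every $k$, in every metric space in which nonzero distances between records lie in $[1,\Delta]$, and for every update sequence fixed in advance.*

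*(a) Every release is $k$-anonymous.*

*(b) After every update, the expected cost is at most $C\cdot\mathrm{OPT}$, where $C$ is an absolute constant.*

*(c) If the first $T$ updates consist of $I$ insertions and $J$ deletions, they cause $O\bigl((I+kJ)\log^{18}(2T\Delta)\bigr)$ rewrites in expectation.*

*Proof.* (a) Each published point is an open site or a home with at least $k$ spare records.

(b) A held record is at distance $d(x,L)$ from its site, and a spare record is within $2d(x,L)$ of its home. Lemma 2 bounds these distances. Lemma 7 bounds the distance travelled by matched records, and Lemma 8 bounds the further distance travelled by lent records. Finally, at most $3k$ records move from each closed site to its partner, which Lemma 8 also covers. The cost is $O(\mathrm{OPT}+\Gamma)$, and $\mathbb E\,\Gamma=O(\mathrm{OPT})$.

(c) The held sets undergo $O(I+kE)$ changes. By Lemmas 7 and 8, there are $O(\Lambda^{17}W)$ rewrites of records that are not spare, in expectation. The same bound holds for the number of times a record becomes or stops being spare.

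Each death forces fewer than $k$ records to find a new home. After a record becomes spare or is forced to move, its distance can halve only $O(\Lambda)$ times. So there are $O(\Lambda^{18}W)$ changes of home in expectation.

Forming or dissolving a pair, or changing a flag, rewrites fewer than $2k$ spare records that keep their home. Each change of a flag is preceded by at least $k$ arrivals at or departures from that home since the previous change. This proves (c) when $N$ is known and $N=O(T)$.

To remove that assumption, restart whenever the number of updates doubles. Double $N$, draw fresh radii, and insert the current records into an empty structure before publishing again. All restarts together add $O(T)=O(I)$ insertions and $O(I)$ further rewrites.

Each update solves polynomially many linear programs and matching problems. The potential in Lemma 8 bounds the number of rule applications by a polynomial. ∎

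**Corollary 1.** *For set-valued records with at most $s$ items, and any sequence of $n$ insertions fixed in advance, $k$-anonymity can be maintained at $O(1)$ times the optimal cost in expectation, with $O(\log^{18}(2ns))$ expected amortized rewrites per insertion. Both bounds are independent of $k$.*

## 5 A Lower Bound for Deletions

The factor $k$ on deletions in Theorem 1 cannot be removed.

**Proposition 1.** *Let $k\ge2$. Consider any algorithm, possibly randomized, whose releases are $k$-anonymous and whose expected cost is always at most a finite multiple of $\mathrm{OPT}$. For every $J$, some sequence of $2k+J$ insertions and $J$ deletions of one-item records forces it to make at least $(k-1)J$ rewrites.*

*Proof.* Insert $k$ copies of $\{e_1\}$ and $k$ copies of $\{e_2\}$. Then delete and reinsert a copy of $\{e_2\}$, and repeat this $J$ times.

With $2k$ records we have $\mathrm{OPT}=0$, so every record is published unchanged with probability one. With $2k-1$ records, all must be published as the same set. That set differs from $\{e_1\}$ or from $\{e_2\}$. So each deletion causes at least $k-1$ rewrites. ∎

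For $J\ge k$, this matches Theorem 1(c) up to the polylogarithmic factor. The same argument shows that the $2k$-th insertion alone forces $k-1$ rewrites. A bound for insertions that is independent of $k$ must therefore be amortized.

## 6 Discussion

**Other attributes.** The proof uses only the triangle inequality. It applies equally to edit distance between query sequences, or to a weighted distance that includes time stamps and clicks, provided that the aspect ratio is bounded by $\Delta$.

**Privacy.** Each release is $k$-anonymous, but several releases taken together may reveal more than any one of them [19]. Our bound on rewrites does not rule this out. The algorithm also keeps the original records. The points that it publishes are records that occurred in the input, possibly ones that have since been deleted.

**Efficiency.** The result is asymptotic, and we report no experiments. We have not optimized the constant $C$ or the exponent 18, and both are too large for direct use. For short records and insertions only, the simple $O(s)$ method of the introduction is preferable.

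## 7 Summary and Future Work

We showed that a changing dataset can be kept $k$-anonymous at a constant factor of the optimal cost, in expectation and for update sequences fixed in advance. The amortized number of rewrites is polylogarithmic per insertion, and within a polylogarithmic factor of the necessary $\Omega(k)$ per deletion.

Several questions remain. Randomness enters only through the pre-clustering, and it would be interesting to remove it, or to handle updates that depend on earlier releases. We do not know whether $O(1)$ amortized rewrites per insertion suffice for a constant ratio. It is also open whether the same guarantees can be obtained with sublinear time per update.

## References

[1] R. Motwani and S. U. Nabar. Anonymizing unstructured data. arXiv:0810.5582, 2008.

[2] D. R. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. FOCS, 2000.

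[3] S. Guha, A. Meyerson and K. Munagala. Hierarchical placement and network design problems. FOCS, 2000.

[4] Z. Svitkina. Lower-bounded facility location. ACM Transactions on Algorithms, 2010.

[5] S. Ahmadian and C. Swamy. Improved approximation guarantees for lower-bounded facility location. WAOA, 2012.

[6] A. Epasto, M. Mahdian, V. Mirrokni and P. Zhong. Massively parallel and dynamic algorithms for minimum size clustering. SODA, 2022.

[7] S. Lattanzi and S. Vassilvitskii. Consistent $k$-clustering. ICML, 2017.

[8] X. Guo, J. Kulkarni, S. Li and J. Xian. On the facility location problem in online and dynamic models. APPROX, 2020.

[9] S. Bhattacharya, S. Lattanzi and N. Parotsidis. Efficient and stable fully dynamic facility location. NeurIPS, 2022.

[10] E. Cohen et al. Online differentially private consistent clustering. arXiv:2608.27896, 2026.

[11] V. Gupta, R. Krishnaswamy and S. Sandeep. Permutation strikes back: The power of recourse in online metric matching. APPROX, 2020.

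[12] J. Cao, B. Carminati, E. Ferrari and K.-L. Tan. CASTLE: Continuously anonymizing data streams. IEEE Transactions on Dependable and Secure Computing, 2011.

[13] N. Jha, T. Favale, L. Vassio, M. Trevisan and M. Mellia. z-anonymity: Zero-delay anonymization for data streams. arXiv:2106.07534, 2021.

[14] R. R. Mettu and C. G. Plaxton. The online median problem. SIAM Journal on Computing, 2003.

[15] G. Goranci, M. Henzinger and D. Leniowski. A tree structure for dynamic facility location. ESA, 2018.

[16] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.

[17] P. Indyk, A. Magen, A. Sidiropoulos and A. Zouzias. Online embeddings. APPROX, 2010.

[18] M. Gupta and R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. FOCS, 2013.

[19] X. Xiao and Y. Tao. $m$-Invariance: Towards privacy preserving re-publication of dynamic datasets. SIGMOD, 2007.
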